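\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}

\title{A Short Proof of Strongly-Polynomial Time\\ for Policy Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Ju and Lan that Euclidean policy mirror descent solves a discounted Markov decision process exactly, in a number of iterations that is polynomial in the numbers of states and actions when the discount factor is fixed. The proof follows one quantity, the optimality gap of the worst action that a policy uses. It needs no visitation distributions, linear programming, or three-point inequality. It also shows that the policy iteration steps in the original method, and a logarithmic factor in its bound, can be removed. Finally, we examine the accompanying claim that the iterates have polynomial bit size. We show that this claim fails for the exact iterates and holds after a simple rounding, with the same iteration bound.
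\end{abstract}

\section{Introduction}
A finite Markov decision process (MDP) can be solved by dynamic programming, by linear programming, or by gradient methods over the set of policies. For a fixed discount factor, Ye~\cite{Ye} proved that policy iteration and the simplex method run in strongly-polynomial time. He showed that whenever the optimality gap shrinks by a certain factor, some non-optimal action is discarded for good. Hansen, Miltersen, and Zwick~\cite{HMZ} improved the bound for policy iteration. Scherrer~\cite{Scherrer} and, independently, Akian and Gaubert~\cite{AG} improved it again by working in the maximum norm.

Comparable results for gradient methods came later. Policy mirror descent (PMD)~\cite{Lan} converges linearly under increasing step sizes~\cite{Xiao}, and Johnson, Pike-Burke, and Rebeschini~\cite{JPR} gave a direct proof of such a rate in the maximum norm. With the Euclidean distance, PMD also terminates finitely~\cite{LZ,Liu}. Those termination bounds depend on the smallest positive optimal advantage, which can be arbitrarily close to zero. Ju and Lan~\cite[Theorem~3.10]{JL} removed this dependence by scaling the step size with their advantage gap function. Their proof, the only one we know of, passes through about a dozen intermediate statements. The performance difference lemma and the three-point inequality give a sublinear rate, and restarting over epochs makes the rate linear. Ye's elimination argument is then carried out on the linear program of visitation measures.

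The obstacle to using Scherrer's shorter argument directly is that PMD produces randomized policies. A randomized policy can have a tiny optimality gap and still play a very bad action with small probability, so a small gap discards nothing. In~\cite{JL}, actions are discarded by periodic policy iteration steps, which make the policy deterministic.

In this paper, we avoid the obstacle by changing the measure of progress. The optimality gap at a state is an \emph{average} over the actions that the policy uses, and we replace this average by a \emph{maximum}. The resulting \emph{support gap} lies within a factor $1-\gamma$ of an entry of the optimal advantage function for every policy, randomized or not (Proposition~\ref{prop:gap}). It also contracts under PMD, up to an error set by the step size (Proposition~\ref{prop:step}). Counting the entries of the optimal advantage function then finishes the proof (Theorem~\ref{thm:main}). The theorem of Ju and Lan, with its original step sizes and constants, is a special case (Corollary~\ref{cor:JL}). The only outside result used for it is Bellman's optimality equation.

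The plan of contracting and then counting is due to~\cite{Ye,HMZ,Scherrer}, and the two properties of the PMD update that we use are known. Our contribution is the support gap, through which these ingredients fit together in a few lines.

We also correct one point. Strongly-polynomial time requires numbers of polynomial bit size as well as polynomially many arithmetic operations, and~\cite[Corollary~3.11]{JL} asserts both for exact PMD. We prove the operation count for the unmodified method. The bit-size assertion is false for that method (Proposition~\ref{prop:bits}), so we prove it with a rounding step added (Corollary~\ref{cor:time}). The results of~\cite{JL} on regularized and stochastic problems are not treated here.

Section~\ref{sec:mdp} sets up the problem and introduces the support gap. Section~\ref{sec:pmd} proves the iteration bound and then turns to the runtime. The example with large iterates is in Appendix~\ref{app:bits}, and no other proof depends on it.

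\subsection{Notation}
We write $\Delta_{|\cA|}$ for the probability simplex over a finite set $\cA$, and $[x]_+:=\max\{x,0\}$. Inequalities between functions hold entrywise. In step sizes, $1/0=+\infty$ and $1/{+\infty}=0$.

\section{Markov decision process and the support gap}\label{sec:mdp}
Consider an MDP with finite state space $\cS$, finite action space $\cA$, transition probabilities $\cP(s'|s,a)$, real costs $c(s,a)$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns a distribution $\pi(\cdot|s)\in\Delta_{|\cA|}$ to each state. Its value functions, the expected discounted costs from a state and from a state-action pair, satisfy
\begin{align}
V^\pi(s)&=\langle Q^\pi(s,\cdot),\pi(\cdot|s)\rangle,\label{eq:V}\\
Q^\pi(s,a)&=c(s,a)+\gamma\textstyle\sum_{s'}\cP(s'|s,a)V^\pi(s').\label{eq:Q}
\end{align}
We use the following classical fact~\cite[Section~6.2]{Puterman}. There is a policy $\pi^*$ whose value $V^*:=V^{\pi^*}$ satisfies $V^*\le V^\pi$ for all $\pi$, and the \emph{optimal advantage} $A^*(s,a):=Q^{\pi^*}(s,a)-V^*(s)$ satisfies Bellman's equation
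\begin{equation}\label{eq:bellman}
\min_{a}A^*(s,a)=0,\quad\forall s\in\cS.
\end{equation}
A policy $\pi$ is \emph{optimal} if $V^\pi=V^*$. A \emph{greedy policy} $\hat\pi$ for $\pi$ plays at each state $s$ an action minimizing $Q^\pi(s,\cdot)$, with ties broken arbitrarily. The advantage gap function of~\cite{JL} is
\[
g^\pi(s):=V^\pi(s)-\min_a Q^\pi(s,a)\ge0.
\]

We define the \emph{support gap} of $\pi$, and the largest optimal advantage on its support, by
\[
\Phi(\pi):=\max_{(s,a):\,\pi(a|s)>0}\{Q^\pi(s,a)-V^*(s)\},
\qquad
\beta(\pi):=\max_{(s,a):\,\pi(a|s)>0}A^*(s,a).
\]
Both are used only in the analysis.

\begin{proposition}\label{prop:gap}
For every policy $\pi$ and state $s$,
\begin{enumerate}
\item[(a)] $(1-\gamma)\Phi(\pi)\le\beta(\pi)\le\Phi(\pi)$;
\item[(b)] $0\le\min_aQ^\pi(s,a)-V^*(s)\le\gamma\Phi(\pi)$;
\item[(c)] $g^\pi(s)\le V^\pi(s)-V^*(s)\le\Phi(\pi)$.
\end{enumerate}
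\end{proposition}
\begin{proof}
An average is at most a maximum, so~\eqref{eq:V} gives $0\le V^\pi-V^*\le\Phi(\pi)$. Subtracting~\eqref{eq:Q} for $\pi^*$ from~\eqref{eq:Q} for $\pi$, we obtain for all $(s,a)$
\[
A^*(s,a)\le Q^\pi(s,a)-V^*(s)\le A^*(s,a)+\gamma\Phi(\pi).
\]
Maximizing over the pairs with $\pi(a|s)>0$ gives (a). Minimizing over $a$ and using~\eqref{eq:bellman} gives (b). The first inequality in (c) restates the first inequality in (b).
\end{proof}

For a deterministic policy, $\Phi(\pi)=\|V^\pi-V^*\|_\infty$, and (a) is the estimate used in~\cite{Scherrer}; see also the proof of~\cite[Lemma~3.2]{ZY}. For a randomized policy, the inequality $\beta(\pi)\le\|V^\pi-V^*\|_\infty$ can fail, while (a) remains true.

\section{Convergence of PMD and strongly-polynomial runtime}\label{sec:pmd}
We first bound the support gap after one step of PMD. We then count iterations, and finally arithmetic operations and bits.

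\subsection{One step of PMD}
Start from any policy $\pi_0$. Given step sizes $\eta_t\in(0,+\infty]$, Euclidean PMD sets
\begin{equation}\label{eq:pmd}
\pi_{t+1}(\cdot|s)\in\operatorname*{argmin}_{p\in\Delta_{|\cA|}}
\Big\{\langle Q^{\pi_t}(s,\cdot),p\rangle+\frac1{2\eta_t}\|p-\pi_t(\cdot|s)\|_2^2\Big\},\quad\forall s\in\cS.
\end{equation}
Passing to a greedy policy, as policy iteration does, is a step with $\eta_t=+\infty$. We need two properties of the update. The first is standard, and versions of the second appear in~\cite[Section~4.1]{LZ} and~\cite[Lemma~2.10]{Liu}.

\begin{lemma}\label{lem:update}
For every state $s$,
\begin{align}
\langle Q^{\pi_t}(s,\cdot),\pi_{t+1}(\cdot|s)\rangle&\le V^{\pi_t}(s),\label{eq:descent}\\
Q^{\pi_t}(s,a)&\le\min_bQ^{\pi_t}(s,b)+2/\eta_t\quad\text{whenever }\pi_{t+1}(a|s)>0.\label{eq:support}
\end{align}
\end{lemma}
\begin{proof}
Comparing the minimizer in~\eqref{eq:pmd} with $p=\pi_t(\cdot|s)$ gives~\eqref{eq:descent}. If $\pi_{t+1}(a|s)>0$, then moving a little mass from $a$ to any action $b$ is feasible and cannot decrease the objective. Hence
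\[
Q^{\pi_t}(s,a)+\frac{\pi_{t+1}(a|s)-\pi_t(a|s)}{\eta_t}
\le Q^{\pi_t}(s,b)+\frac{\pi_{t+1}(b|s)-\pi_t(b|s)}{\eta_t}.
\]
Both numerators lie in $[-1,1]$, which gives~\eqref{eq:support}.
\end{proof}

\begin{proposition}\label{prop:step}
If~\eqref{eq:descent} and~\eqref{eq:support} hold at every state, then $V^{\pi_{t+1}}\le V^{\pi_t}$ and
\begin{equation}\label{eq:recursion}
\Phi(\pi_{t+1})\le\gamma\Phi(\pi_t)+2/\eta_t.
\end{equation}
\end{proposition}
\begin{proof}
Let $d:=\max_s\{V^{\pi_{t+1}}(s)-V^{\pi_t}(s)\}$. By~\eqref{eq:Q}, $Q^{\pi_{t+1}}\le Q^{\pi_t}+\gamma d$. Averaging this over $\pi_{t+1}(\cdot|s)$ and using~\eqref{eq:descent} gives $d\le\gamma d$. Thus $d\le0$ and $Q^{\pi_{t+1}}\le Q^{\pi_t}$. Whenever $\pi_{t+1}(a|s)>0$, \eqref{eq:support} and Proposition~\ref{prop:gap}(b) now give
\[
Q^{\pi_{t+1}}(s,a)-V^*(s)\le\min_bQ^{\pi_t}(s,b)-V^*(s)+2/\eta_t\le\gamma\Phi(\pi_t)+2/\eta_t.\qedhere
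\]
\end{proof}

The first conclusion is the usual policy improvement property. The second is the analogue for $\Phi$ of the recursion for $\|V^{\pi_t}-V^*\|_\infty$ behind~\cite[Theorem~4.1]{JPR}.

\subsection{The iteration bound}
Following~\cite{JL}, let $\Delta_t:=(1-\gamma)^{-1}\max_sg^{\pi_t}(s)$.

\begin{theorem}\label{thm:main}
Let $R\ge\frac2{1-\gamma}\ln\frac2{(1-\gamma)^3}$ be an integer, and suppose that
\begin{equation}\label{eq:steps}
\eta_{r+j}\ge2^{j+1}/\Delta_r\qquad\text{for all }r\in\{0,R,2R,\dots\}\text{ and }0\le j<R.
\end{equation}
Then $\pi_\tau$ and $\hat\pi_\tau$ are optimal for every $\tau\ge|\cS|(|\cA|-1)R$.
\end{theorem}
\begin{proof}
Fix a multiple $r$ of $R$, and put $\rho:=(1+\gamma)/2\ge1/2$ and $B:=2\Phi(\pi_r)/(1-\gamma)^2$. Proposition~\ref{prop:gap}(c) gives $\Delta_r\le(\rho-\gamma)B$, so $2/\eta_{r+j}\le(\rho-\gamma)\rho^jB$ for $0\le j<R$. By~\eqref{eq:recursion} and induction, $\Phi(\pi_{r+j})\le\rho^jB$ for $0\le j\le R$. Applying both sides of Proposition~\ref{prop:gap}(a),
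\[
\beta(\pi_{r+R})\le\Phi(\pi_{r+R})\le\frac{2\rho^R}{(1-\gamma)^3}\,\beta(\pi_r).
\]
The factor on the right is less than one, by $\rho<e^{-(1-\gamma)/2}$ and the choice of $R$.

The nonnegative sequence $\beta(\pi_0),\beta(\pi_R),\beta(\pi_{2R}),\dots$ therefore decreases strictly until it reaches zero, and then stays there. Its terms are entries of $A^*$, and by~\eqref{eq:bellman} at most $|\cS|(|\cA|-1)$ entries are positive. Hence $\beta(\pi_r)=0$ for $r=|\cS|(|\cA|-1)R$, and this $\pi_r$ is optimal by Proposition~\ref{prop:gap}(a) and (c). Further steps, including greedy ones, preserve optimality by Proposition~\ref{prop:step}.
\end{proof}

The theorem of Ju and Lan follows by checking their constants.

\begin{corollary}[{\cite[Theorem~3.10]{JL}}]\label{cor:JL}
Let $N:=\lceil4/(1-\gamma)\rceil$ and $T:=\lceil\log_2(|\cS|^3|\cA|/(1-\gamma)^2)\rceil+1$. Run PMD with
\begin{equation}\label{eq:JL}
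\eta_t=\begin{cases}
+\infty&\text{if $NT+1$ divides $t+1$},\\
2^{t+1}/\Delta_{(NT+1)\lfloor t/(NT+1)\rfloor}&\text{otherwise}.
\end{cases}
\end{equation}
Then $\hat\pi_\tau$ is optimal for every $\tau\ge|\cS|(|\cA|-1)(NT+1)$.
\end{corollary}
\begin{proof}
These step sizes satisfy~\eqref{eq:steps} with $R=NT+1$, and
\[
NT\ge\frac4{1-\gamma}\log_2\frac2{(1-\gamma)^2}=\frac2{1-\gamma}\log_2\frac4{(1-\gamma)^4}\ge\frac2{1-\gamma}\ln\frac2{(1-\gamma)^3}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} gives more than the corollary. The iterate $\pi_\tau$ is itself optimal, and the periodic infinite steps in~\eqref{eq:JL} are unnecessary. Moreover, the smallest admissible $R$ does not depend on $|\cS|$ or $|\cA|$. It yields $O\big(\frac{|\cS||\cA|}{1-\gamma}\log\frac2{1-\gamma}\big)$ iterations, which is the order of Scherrer's bound for policy iteration~\cite{Scherrer}.

\subsection{Arithmetic operations and bit size}
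Now let $\gamma$ be fixed, and let the data be rational with total bit size $L$. Rational numbers are stored as pairs of binary integers. An algorithm is \emph{strongly polynomial} if it uses $\mathrm{poly}(|\cS|,|\cA|)$ arithmetic operations and comparisons, and every number it computes has bit size $\mathrm{poly}(L)$.

For the second requirement, choose any precision $\ell\ge1$ that is polynomially bounded in $|\cS|$ and $|\cA|$. \emph{Rounded PMD} does the following at each state $s$ after the update~\eqref{eq:pmd}. It rounds every probability down to a multiple of $2^{-\ell}$, and gives the freed mass to one action minimizing $Q^{\pi_t}(s,\cdot)$.

\begin{corollary}\label{cor:time}
Start from the uniform policy and use the step sizes~\eqref{eq:JL}. Both PMD and rounded PMD find an optimal policy within $|\cS|(|\cA|-1)(NT+1)$ iterations, using $\mathrm{poly}(|\cS|,|\cA|)$ arithmetic operations and comparisons. Rounded PMD is strongly polynomial.
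\end{corollary}
\begin{proof}
Rounding only moves mass to a minimizer of $Q^{\pi_t}(s,\cdot)$, so it preserves~\eqref{eq:descent} and~\eqref{eq:support}. The proof of Theorem~\ref{thm:main} used no other property of the update. The iteration bound thus holds for both methods.

An iteration first solves the linear system~\eqref{eq:V}--\eqref{eq:Q}. Gaussian elimination does this with polynomially many operations, on numbers whose size is polynomial in the size of the system~\cite[Theorem~3.3]{Schrijver}. The factor $2^{t+1}$ is maintained by doubling. If $\eta_t=+\infty$, we take a greedy policy. Otherwise,~\eqref{eq:pmd} is the projection of $y=\pi_t(\cdot|s)-\eta_tQ^{\pi_t}(s,\cdot)$ onto the simplex. Its entries are $[y_a-\lambda]_+$, where $\lambda=\max_{k\ge1}(\sigma_k-1)/k$ and $\sigma_k$ is the sum of the $k$ largest entries of $y$~\cite{HWC}. Rounding takes $O(\ell)$ operations per entry by bisection. This proves the operation count.

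In rounded PMD, the entries of each $\pi_t$ have common denominator $2^\ell$ or $|\cA|$. The sizes of the linear systems, and hence of $Q^{\pi_t}$ and $\Delta_t$, are therefore bounded by one polynomial in $L$ that does not depend on $t$. Since $t$ is polynomially bounded, the step sizes and the numbers in the projection also have size $\mathrm{poly}(L)$.
\end{proof}

The argument for~\cite[Corollary~3.11]{JL} observes that one exact iteration increases bit sizes at most polynomially, and then repeats this observation. However, the degree of the polynomial can grow with each repetition. The next result, proved in Appendix~\ref{app:bits}, shows that this happens, so the last sentence of Corollary~\ref{cor:time} does not extend to exact PMD.

\begin{proposition}\label{prop:bits}
For all large $n$, there is an MDP with $\gamma=1/2$, $|\cS|=n+4$, $|\cA|=2$, and $L=O(n^2)$ on which exact PMD, started from the uniform policy with step sizes~\eqref{eq:JL}, behaves as follows. Neither $\pi_t$ nor $\hat\pi_t$ is optimal for any $t\le NT$, and some entry of $\pi_{NT}$ has a denominator with $n^{\Omega(\log n)}$ bits in lowest terms.
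\end{proposition}

\section{Conclusion}
Measuring a policy by the worst action in its support lets the maximum-norm analysis of policy iteration apply directly to Euclidean PMD. This gives the iteration bound of Ju and Lan from Bellman's equation and two elementary properties of the update. Both properties survive rounding, which supplies the bound on bit size that strongly-polynomial time requires.

\appendix
\section{Proof from Section~\ref{sec:pmd}}\label{app:bits}
\begin{proof}[Proof of Proposition~\ref{prop:bits}]
Let $K:=NT+1$, which is $\Theta(\log n)$ for the stated $\gamma$, $|\cS|$, and $|\cA|$. The states are $0,1,\dots,n,u,w,z$. Transitions are deterministic, and the table lists the pairs (cost, next state).
\begin{center}
\begin{tabular}{lccccc}\toprule
State&$0$&$i\in\{1,\dots,n\}$&$u$&$w$&$z$\\\midrule
Action $a_1$&$(1,z)$&$(0,i-1)$&$(2^K,z)$&$(0,1)$&$(0,z)$\\
Action $a_2$&$(1,z)$&$(0,z)$&$(0,z)$&$(1/16,z)$&$(0,z)$\\\bottomrule
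\end{tabular}
\end{center}
We have $g^{\pi_0}(u)=2^{K-1}$ and $g^{\pi_0}\le1$ elsewhere. So $\Delta_0=2^K$, and $\eta_t=2^{t+1-K}$ for $0\le t\le K-2$.

Let the indices $i,j$ range over $1,\dots,n$, and write $x_i^t:=\pi_t(a_1|i)$. Then $Q^{\pi_t}(i,a_1)=2^{-i}\prod_{j<i}x_j^t$ and $Q^{\pi_t}(i,a_2)=0$. For $t\le K-2$, the update~\eqref{eq:pmd} reads
\[
x_i^{t+1}=[x_i^t-y_i^t]_+,\qquad y_i^t:=2^{t-K-i}\prod_{j<i}x_j^t.
\]
Since $x_i^0=1/2$ and $\sum_{t=0}^{K-2}2^{t-K-1}<1/4$, we have $x_i^t\in(1/4,1/2]$ for all $t\le K-1$, and the truncation at zero never acts. For these $t$, the policy $\pi_t$ is not optimal, because $V^{\pi_t}(1)>0=V^*(1)$. Also $Q^{\pi_t}(w,a_1)=x_1^t/4>1/16$, so $\hat\pi_t$ plays $a_2$ at $w$. As $V^*(w)=0$, the policy $\hat\pi_t$ is not optimal either.

For a nonzero rational $x$, let $\nu(x)$ be the integer for which $2^{\nu(x)}x$ is a ratio of odd integers. Then $\nu(xy)=\nu(x)+\nu(y)$, and $\nu(x-y)=\max\{\nu(x),\nu(y)\}$ whenever $\nu(x)\ne\nu(y)$. Put
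\[
d_i^t:=\nu(y_i^t)-\nu(x_i^t)=K+i-t+\sum_{j<i}\nu(x_j^t)-\nu(x_i^t).
\]
We claim that for $0\le t\le K-2$,
\begin{equation}\label{eq:claim}
d_i^t<0\quad\text{if }i\le t,\qquad\qquad d_i^t\ge(K-t)\binom{i-1}{t}\quad\text{if }i>t.
\end{equation}
For $t=0$, we have $d_i^0=K+2i-2\ge K$. Suppose~\eqref{eq:claim} holds at $t$. Then no $d_i^t$ vanishes, so
\begin{equation}\label{eq:growth}
\nu(x_i^{t+1})=\nu(x_i^t)+[d_i^t]_+.
\end{equation}
When $t<K-2$, it follows that
\[
d_i^{t+1}=\min\{d_i^t,0\}-1+\sum_{j<i}[d_j^t]_+.
\]
If $i\le t+1$, the sum is zero and $d_i^{t+1}<0$. If $i>t+1$, the minimum is zero, and the identity $\sum_{j=t+1}^{i-1}\binom{j-1}{t}=\binom{i-1}{t+1}$ gives
\[
d_i^{t+1}\ge(K-t)\binom{i-1}{t+1}-1\ge(K-t-1)\binom{i-1}{t+1}.
\]
This proves~\eqref{eq:claim}.

Finally, take $n$ large enough that $n\ge K$. By~\eqref{eq:claim} and~\eqref{eq:growth},
\[
\nu(x_n^{K-1})\ge d_n^{K-2}\ge\binom{n-1}{K-2}\ge\Big(\frac{n-1}{K-2}\Big)^{K-2}=n^{\Omega(\log n)}.
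\]
The denominator of $\pi_{NT}(a_1|n)=x_n^{K-1}$ has at least this many bits.
\end{proof}

\end{document}
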